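# Limits of Sparse Connectivity for Distributed Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose a graph convolutional network (GCN) is distributed over $m$ agents that exchange features only with their neighbors. A data edge is then lost unless its endpoints lie on one agent or on two linked agents. We study how much must be lost when a fraction $p$ of the agent pairs is linked and the designer may choose any balanced placement of the data. Keeping an edge with probability $\beta\ge p$ costs the binary relative entropy between $\beta$ and $p$, and each data point supplies a budget of $\ln m$. For $m\to\infty$ and $p=m^{-o(1)}$, one fixed network asymptotically meets all targets that respect this budget on every subset of points. This holds for every data graph that is large compared with $m$ and its maximum degree. No network of the same density does better on random regular graphs or, when each fiber must be split evenly, on random lifts of any graph. In the same regime, with $p$ bounded away from one, the optimal worst-case mean-square error of a nonnegative normalized graph convolution is $(1+o(1))\kappa(p)/\ln m$, for an explicit $\kappa$. For all $3/m\le p\le1/2$, and without degree restrictions, the optimal worst-case spectral error has order $\sqrt{\ln(1/p)/\ln m}$.

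**Index Terms**—Graph convolutional networks, topology design, graph partitioning, lower bounds.

## I. Introduction

Graph convolutional networks [2] learn from data points that are related through a graph. When the points are stored at different agents, two graphs are involved. The *data graph* says which features must be combined, and the *communication graph* says which agents can exchange them.

Scardapane, Spinelli and Di Lorenzo [1] gave a fully distributed training method under the assumption that the two graphs match, meaning that every data edge between two agents is backed by a link. Where a link is missing, they delete the affected data edges and renormalize. Their experiments suggest that this is cheap. On CORA, even a line of agents loses only about 35% of the data edges, and accuracy degrades mildly.

This paper asks how far that observation can be pushed. We let the designer choose both the links and the placement of the data, subject to equal loads. A random placement keeps about the same fraction of data edges as the fraction of agent pairs that are linked. We determine how much more can be guaranteed, and what the unavoidable loss does to a graph convolution.

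### Related works

*Distributed GCNs:* Much of this literature reduces the volume of the messages, e.g., [3], [4]. The resource studied here is the number of links, which is also the concern of the topology design in [1].

*Universal graphs:* Keeping every edge, with one point per agent, is the universal graph problem. Alon and Capalbo [5] showed that $O_\Delta(m^{2-2/\Delta})$ edges suffice for $m$-vertex graphs of maximum degree $\Delta$. Graphs with at most $d$ edges per vertex in every subgraph were treated in [6], [7]. For bounded degree, [8] obtains a host with exactly $m$ vertices and $O(m^{2-1/d})$ edges. Induced universality with growing degree is studied in [9]. These results allow no loss. The exponent $2-1/d$ reappears at the lossless corner of our trade-off, and we claim no novelty for it.

*Cuts and alignments:* Triangle-free graphs of degree $\Delta$ have cuts that beat a random cut by a fraction of order $1/\sqrt\Delta$ [10]. For random regular graphs, the optimal constant is given by a spin glass formula [11]. For the alignment of two dense random graphs, online algorithms reach only $\sqrt{8/9}$ of the optimal gain [12]. Our converse is a standard first-moment count, of the kind that yields entropy inequalities from random lifts [13]. The main work is to attain that bound on arbitrary data graphs.

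*Coding and sparsification:* Our sampling rule is a truncated likelihood encoder [14]. The staged labels borrow from rate splitting [15] and spatial coupling [16]. The smoothed sharing of costs resembles the load balancing in [17]. Spectral sparsifiers of bounded arboricity appear in [18], and we derive the version we need from [19]. The hashing in Appendix D is in the spirit of adjacency sketches [20].

### Contributions of the paper

Our main result describes which edge-retention probabilities can be achieved. It assigns each edge a relative-entropy cost, and it requires that no set of points contain more than $\ln m$ of cost per point. For subpolynomial sparsity, Theorem 1 asymptotically attains this region on all large data graphs, using a network that does not depend on the data. Theorem 2 gives the converse. To our knowledge, this trade-off was not known even for regular data graphs.

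The obstacle is that placing points one at a time charges each edge to its later endpoint. The last point of a $\Delta$-regular graph then pays for $\Delta$ edges, whereas the converse charges it only $\Delta/2$. We build a network in which each point chooses its agent in many stages. Shifting the points' schedules against one another divides the costs as needed, without changing the network.

Theorem 4 turns to the convolution itself. It gives the leading constant of the worst-case mean-square error and the order of the worst-case spectral error.

The lower bounds apply in particular when a balanced placement is prescribed. The upper bounds need the freedom to choose it, whereas [1] takes the placement as given. As in [1], features are not relayed through intermediate agents.

*Organization of the paper:* Sec. II gives the model. Sec. III presents the network, the placement algorithm and their analysis. Sec. IV treats the convolution error, and Sec. V concludes. The longer proofs are in the appendices.

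*A note on indexing:* Data points are $i,j,l$, and stages are $t,t'$. We write $[M]=\{1,\dots,M\}$, and $e\subseteq S$ means that both ends of the edge $e$ lie in $S$.

## II. Graph Convolutions over a Sparse Network

Let $\mathcal G_D=(\mathcal V_D,\mathcal E_D)$ be a simple graph on $n$ points. A graph convolutional layer computes $\phi(\mathbf D\mathbf X\mathbf W)$ from features $\mathbf X$, weights $\mathbf W$ and a shift operator $\mathbf D$.

*Assumption A [On the shift operator]:*

- **(A1)** $\mathbf D$ is symmetric and entrywise nonnegative, and its off-diagonal support is $\mathcal E_D$.
- **(A2)** $\|\mathbf D\|_2\le1$.

The normalized adjacency matrix of [2] satisfies Assumption A on every graph.

The *density* of a communication graph $\mathcal G_C=([m],\mathcal E_C)$ is $(2|\mathcal E_C|+m)/m^2$. It is the probability that two independent uniform agents are equal or linked. We assume that $m$ divides $n$. An assignment $a:\mathcal V_D\to[m]$ is *balanced* if each agent receives $n/m$ points.

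A data edge $ij$ is *kept* if $a(i)$ and $a(j)$ are equal or linked. A matrix $\widetilde{\mathbf D}$ is *compatible* if $\widetilde D_{ij}=0$ whenever $a(i)$ and $a(j)$ are distinct and not linked. Deleting the lost edges and renormalizing in any way gives a compatible matrix.

## III. Keeping Data Edges with Few Links

### A. Problem setup

The designer may need to balance several kinds of points separately, such as labeled and unlabeled ones. We therefore allow a partition of $\mathcal V_D$ into *classes*. An assignment is *class-balanced* if it splits each class equally among the agents. With one class, this is ordinary balance.

*Assumption B [On the size of the data graph]:*

- **(B1)** The maximum degree of $\mathcal G_D$ is at most $\Delta$, where $\Delta\ge1$.
- **(B2)** Each class size is a multiple of $m$ and is at least $m^2\Delta^2$.

Some condition of this kind is needed, since a star cannot be kept by a network of small maximum degree.

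For $0<p<1$, define
$$
I_p(\beta)=\beta\ln\frac{\beta}{p}+(1-\beta)\ln\frac{1-\beta}{1-p}\qquad(p\le\beta\le1),
$$
and let $I_p(\beta)=0$ for $\beta<p$. This function is convex and nondecreasing, and $I_p(1)=\ln(1/p)$. For a graph $\mathcal G$ with edge set $\mathcal E$, define the convex region
$$
\mathcal R_p(\mathcal G,R)=\Big\{\boldsymbol\beta\in[0,1]^{\mathcal E}:\ \sum_{e\subseteq S}I_p(\beta_e)\le R|S|\ \text{ for every vertex set }S\Big\}. \tag{1}
$$
Our error terms depend on
$$
\lambda=\ln(2/p),\qquad h=\frac{\ln m}{\lambda}.
$$
Thus $h\to\infty$ means that $m\to\infty$ and $p=m^{-o(1)}$.

### B. Design of the communication graph

Fix $\varepsilon\in(0,1)$, and let $h$ be large in terms of $\varepsilon$. Set
$$
B=\lceil20/\varepsilon\rceil,\qquad \theta=1/B,\qquad T=B^2,
$$
$$
M=\lfloor m^{(1-\theta)/T}\rfloor,\qquad \eta=m^{-\theta/(100T)},\qquad p_0=(1-\eta)p .
$$
There are $T$ *stages*. The pairs of stages that interact are
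$$
\Pi=\{(t,t')\in[T]^2:\ 1\le|t-t'|\le B\}.
$$

Let $N=1+|\Pi|\lceil\eta^{-4}\rceil$, which is odd. We call the elements of $\mathbb Z_N$ *names*. Choose $f:\mathbb Z_N\setminus\{0\}\to[T]$ so that $(f(d),f(-d))$ is uniform on $\Pi$ when $d$ is uniform. To do so, distribute the pairs $\{d,-d\}$ equally among the unordered pairs of $\Pi$.

Let $\Gamma$ be an auxiliary graph on $\mathbb Z_N\times[M]$, supplied by Lemma 6 below. The *labels* are the elements of $\mathcal X=\mathbb Z_N\times[M]^T$. Give each label to $\lfloor m/|\mathcal X|\rfloor$ agents, and leave the other agents unlabeled. Link agents with labels $(\nu,\mathbf s)$ and $(\nu',\mathbf s')$ when $\nu\ne\nu'$ and
$$
\big(\nu,\,s_{f(\nu'-\nu)}\big)\ \text{ and }\ \big(\nu',\,s'_{f(\nu-\nu')}\big)\ \text{ are adjacent in }\Gamma. \tag{2}
$$
Finally, add a cycle through all agents. The resulting $\mathcal G_C$ is connected, so it supports the consensus step of [1].

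### C. Assignment of the data points

Let $\mathcal Q=\{p_0+\eta,\,p_0+2\eta,\dots\}\cap[0,1]$. A *request* for the name $\nu$ is a possibly empty list $(y_1,b_1),\dots,(y_r,b_r)$. Here the $y_\ell$ are distinct vertices of $\Gamma$ with names other than $\nu$, each $b_\ell\in\mathcal Q$, and
$$
\sum_\ell I_{p_0}(b_\ell)\le(1-2\theta)\ln M. \tag{3}
$$
Write $\Gamma(\cdot,\cdot)$ for the adjacency indicator, and put $w_b(1)=b/p_0$ and $w_b(0)=(1-b)/(1-p_0)$. For $s\in[M]$, define
$$
w(s)=\prod_\ell w_{b_\ell}\big(\Gamma((\nu,s),y_\ell)\big),\qquad \widetilde w(s)=w(s)\,\mathbb 1\{w(s)\le M^{1-\theta}\}.
$$
The *response* to the request is a random $s\in[M]$, drawn with probability proportional to $\widetilde w(s)$.

Now let $\boldsymbol\beta\in\mathcal R_p(\mathcal G_D,(1-\varepsilon)\ln m)$. Round $\max\{p_0,(1-\eta)\beta_e\}$ down to an element $b_e$ of $\{p_0\}\cup\mathcal Q$. The *cost* of $e$ is $I_e=I_{p_0}(b_e)$, and $e$ is *active* if $b_e>p_0$. The rounding and the data processing inequality give
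$$
b_e\ge\beta_e-2\eta,\qquad I_e\le I_p(\beta_e). \tag{4}
$$
Let $F$ be the distribution function of the uniform law on $[-B-1,B+1]$. Since $\varepsilon\ge20\theta$, Lemma 5 below provides real *time shifts* $\tau_i$ such that
$$
\sum_{j:\,ij\in\mathcal E_D}I_{ij}F(\tau_i-\tau_j)\le(1-10\theta)\ln m\qquad\text{for all } i. \tag{5}
$$

A *slot* is a pair $(i,t)\in\mathcal V_D\times[T]$. Order the slots by increasing $\tau_i+t$, breaking ties in a fixed way. Once each point $i$ has a name $\nu_i$, we use the following terms.

- An edge $ij$ with $\nu_i\ne\nu_j$ joins the slots $(i,f(\nu_j-\nu_i))$ and $(j,f(\nu_i-\nu_j))$. The later slot *owns* the edge, and the earlier slot is its *source*.
- A slot is *overloaded* if the edges it owns have total cost above $(1-2\theta)\ln M$.
- An edge $ij$ *clashes* if $\nu_i=\nu_j$. It also clashes if a slot of $i$ owns an active edge $il$ with $l\ne j$ and $\nu_l=\nu_j$, or if this holds with $i$ and $j$ exchanged.

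---

**Algorithm 1: Staged assignment**

1. Draw the names $\nu_i$ independently and uniformly.
2. Process the slots $(i,t)$ in order.
   - If the slot is overloaded, use the empty request.
   - Otherwise, list $\big((\nu_j,s_{j,t'}),b_{ij}\big)$ for each active, non-clashing edge $ij$ that it owns, where $(j,t')$ is the source.
   - Let $s_{i,t}$ be the response to this request for the name $\nu_i$.
3. Give point $i$ the label $(\nu_i,s_{i,1},\dots,s_{i,T})$.
4. For a class of size $n'$, each agent has $n'/m$ places. For each label, fill the places of its agents with a uniformly random subset of the class's points with that label, taking as many as fit.
5. Put the remaining, *displaced*, points into the free places of their class.

---

### D. Performance analysis

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c,h_0>0$ such that the following holds for all $m$ and $p\in(0,1)$ with $h\ge h_0$.*

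**(a)** `[Sparsity]` *Every agent of $\mathcal G_C$ has at most $pm-1$ neighbors. In particular, the density is at most $p$.*

**(b)** `[Retention]` *Let $\mathcal G_D$ and its classes satisfy Assumption B, and let $\boldsymbol\beta\in\mathcal R_p(\mathcal G_D,(1-\varepsilon)\ln m)$. Algorithm 1 returns a class-balanced assignment with*
$$
\Pr[e\text{ is kept}]\ge\beta_e-\exp(-ch)\qquad\text{for every }e\in\mathcal E_D .
$$

*Proof.* See Appendix B. ∎

A *random $n_0$-lift* of a loopless multigraph $\mathcal F$ replaces each vertex by a *fiber* of $n_0$ points. It replaces each edge by an independent uniform perfect matching between the two fibers.

**Theorem 2.** *Fix $m\ge2$, $p\in(0,1)$ and $\varepsilon>0$. Each statement below holds with probability tending to one, simultaneously for all communication graphs of density at most $p$.*

**(a)** `[Lifts]` *Fix $\mathcal F$ and take a random $n_0$-lift, with $n_0\to\infty$ through multiples of $m$. Use the fibers as classes. For every class-balanced assignment, the fractions $\beta_e$ kept from the matchings satisfy $\boldsymbol\beta\in\mathcal R_p(\mathcal F,\ln m+\varepsilon)$.*

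**(b)** `[Regular graphs]` *Fix $\Delta$ and take a uniform simple $\Delta$-regular graph, with $n\to\infty$ through multiples of $2m$. Every balanced assignment keeps a fraction $\beta$ of the edges with $\frac\Delta2I_p(\beta)\le\ln m+\varepsilon$.*

*Proof.* See Appendix C. ∎

The two theorems match for every simple base graph $\mathcal F$. A vector in $\mathcal R_p(\mathcal F,R)$, copied to the edges of a lift, satisfies (1) in that lift. This follows from (7) below, with $x_i$ the number of selected points in fiber $i$. Conversely, by convexity, Theorem 2(a) also bounds the expected fractions kept by a random assignment.

For a bound on the degree alone, the region reduces to one number:
$$
\beta^*=\max\Big\{\beta\in[p,1]:\ I_p(\beta)\le\frac{2\ln m}{\Delta}\Big\}.
$$

**Corollary 3.** *For $h\ge h_0$, every data graph satisfying Assumption B has a balanced assignment to $\mathcal G_C$ that keeps at least a fraction*
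$$
p+(1-\varepsilon)(\beta^*-p)-\exp(-ch)
$$
*of its edges. For fixed $m,p,\Delta$ and $n\to\infty$, with probability tending to one, no network of density at most $p$ and no balanced assignment keep more than $\beta^*+o(1)$ of a random $\Delta$-regular graph.*

*Proof.* By convexity, the constant target $p+(1-\varepsilon)(\beta^*-p)$ costs at most $2(1-\varepsilon)\ln m/\Delta$ per edge. A set $S$ contains at most $\Delta|S|/2$ edges, so Theorem 1 applies. The second claim follows from Theorem 2(b), because $I_p$ is strictly increasing on $[p,1]$. ∎

For example, fix $p$ and let $m\to\infty$ with $\ln m\ll\Delta\le m^{o(1)}$. The best guarantee on large data graphs is then
$$
p+(2+o(1))\sqrt{p(1-p)\ln m/\Delta}.
$$

**A note on polynomial sparsity:** The error in Theorem 1 cannot tend to zero with $m$ uniformly in $p$. Take $p=m^{-3/5}$ and a large random lift of $K_{2,40}$. Since $I_p(3/4)\le0.45\ln m$, the constant target $3/4$ lies in the region with $R=0.9\ln m$.

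Suppose a network of maximum degree at most $pm-1$ keeps $2/3$ of the edges under a class-balanced assignment. At least a third of the degree-two points then keep both edges. Suppressing all degree-two points gives a random lift of 40 parallel edges. A third of its edges are kept by the square of the network, whose density is at most $m^{-1/5}$. Theorem 2(a) and convexity give $40\,I_{m^{-1/5}}(1/3)\le2\ln m+1$. This fails for large $m$, because the left side is asymptotic to $\frac83\ln m$.

## IV. Accuracy of the Distributed Convolution

We use two measures of error. The quantity $\|\mathbf D-\widetilde{\mathbf D}\|_F^2/n$ is the mean-square error per point when the features are centered, uncorrelated and of unit variance. The spectral norm $\|\mathbf D-\widetilde{\mathbf D}\|_2$ covers arbitrary features. Define
$$
\kappa(p)=\tfrac12\max_{p\le\beta\le1}(1-\beta)I_p(\beta).
$$
For instance, $\kappa(1/2)\approx0.020$, and $\kappa(p)\sim\frac18\ln(1/p)$ as $p\to0$.

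**Theorem 4.**

**(a)** `[Lower bound]` *Let $m\ge2$ and $1/m\le p<1$. For some $\Delta$, there are arbitrarily large $\Delta$-regular data graphs, with operators $\mathbf D$ satisfying Assumption A, that have the following property. For every network of density at most $p$, every balanced assignment and every compatible $\widetilde{\mathbf D}$,*
$$
\|\mathbf D-\widetilde{\mathbf D}\|_2^2\ \ge\ \frac1n\|\mathbf D-\widetilde{\mathbf D}\|_F^2\ \ge\ \frac{\kappa(p)}{\ln m+\frac12\ln(1/p)}.
$$

**(b)** `[Mean-square error]` *Let $h\ge h_0$, and use the network of Theorem 1. Under Assumptions A and B, there is a balanced assignment for which deleting the lost edges gives*
$$
\frac1n\|\mathbf D-\widetilde{\mathbf D}\|_F^2\le\frac{\kappa(p)}{(1-\varepsilon)\ln m}+\exp(-ch).
$$

**(c)** `[Spectral error]` *There is an absolute constant $C$ such that, for all $3/m\le p\le1/2$, some connected network of density at most $p$ has the following property. Every $\mathbf D$ satisfying Assumption A, with $m\mid n$, admits a balanced assignment and a compatible nonnegative reweighting $\widetilde{\mathbf D}$ of its edges with*
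$$
\|\mathbf D-\widetilde{\mathbf D}\|_2\le C\sqrt{\frac{\ln(1/p)}{\ln m}}. \tag{6}
$$

*Proof.* See Appendix D. ∎

If $p$ is bounded away from one, then $\kappa(p)$ has the same order as $\lambda$. Hence (a) and (b) give the minimax mean-square error $(1+o(1))\kappa(p)/\ln m$ as $h\to\infty$. Likewise, (a) shows that (6) is optimal up to $C$ throughout its range. Linking half of all pairs thus leaves a worst-case spectral error of order $1/\sqrt{\ln m}$.

Point (c) extends to a whole GCN. Take $K$ layers with a 1-Lipschitz activation satisfying $\phi(0)=0$, and let $\delta$ be the right side of (6). By induction on the layers, replacing $\mathbf D$ by $\widetilde{\mathbf D}$ changes the output in Frobenius norm by at most
$$
\big((1+\delta)^K-1\big)\,\|\mathbf X\|_F\prod_{\ell=1}^K\|\mathbf W_\ell\|_2 .
$$

## V. Conclusions and Future Work

For subpolynomial sparsity and large data graphs, the optimal worst-case loss of data edges is governed by a relative-entropy budget of $\ln m$ per point. One network asymptotically attains this budget for all such graphs. The resulting worst-case convolution error decays only logarithmically with the number of agents.

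The converse holds for every $m\ge2$. The constructions have large constants, and we make no claim about their performance with tens of agents. The exact trade-off for polynomially sparse networks and the sharp constant in (6) are not settled here.

## Appendix A: Two Lemmas

**Lemma 5.** *Suppose that $I_e\ge0$ and $\sum_{e\subseteq S}I_e\le R_0|S|$ for all $S$. For every $R>R_0$ there are real $\tau_i$ with $\sum_jI_{ij}F(\tau_i-\tau_j)\le R$ for all $i$.*

*Proof.* Integrating the hypothesis over the level sets of a vector $\mathbf x\ge0$ gives
$$
\sum_{ij\in\mathcal E}I_{ij}\min(x_i,x_j)\le R_0\sum_ix_i. \tag{7}
$$
Let $Y$ be uniform on $[-B-1,B+1]$. On the orthant $\boldsymbol\tau\le0$, consider
$$
\Phi(\boldsymbol\tau)=\sum_{ij\in\mathcal E}I_{ij}\,\mathbb E\max\big(\tau_i+\tfrac Y2,\ \tau_j-\tfrac Y2\big)-R\sum_i\tau_i .
$$
Jensen's inequality and (7) give $\Phi(\boldsymbol\tau)\ge(R-R_0)\|\boldsymbol\tau\|_1$, so $\Phi$ attains its minimum. The function is differentiable, with $\partial_i\Phi=\sum_jI_{ij}F(\tau_i-\tau_j)-R$. Decreasing $\tau_i$ is always feasible, so $\partial_i\Phi\le0$ at the minimum. ∎

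Call a quantity *negligible* if it is at most $C\exp(-ch)$, where $C,c>0$ depend only on $\varepsilon$. Since $\ln m\ge h\ln2$ and $2/p=m^{1/h}$, the number $\eta$ is negligible. For large $h$ we also have
$$
p_0\ge p/2\ge\eta,\qquad 10\ln m\le\eta^{-1},\qquad |\mathcal X|\le\eta m,\qquad (1-2\theta)\ln m\le T\ln M\le\ln m. \tag{8}
$$
Pinsker's inequality gives $I_{p_0}(b)\ge2\eta^2$ for $b\in\mathcal Q$. A request therefore has at most $\eta^{-3}$ entries.

**Lemma 6.** *For large $h$, there are a graph $\Gamma$ and a negligible $\zeta$ such that every request for every name $\nu$, with response $s$, satisfies:*

1. $\sum_{s'\in[M]}\widetilde w(s')\ge(1-\zeta)M$;
2. $\Pr[\Gamma((\nu,s),y_\ell)=1]\ge b_\ell-\zeta$ *for each listed $y_\ell$;*
3. $\big|\Pr[\Gamma((\nu,s),y)=1]-p_0\big|\le\eta^7$ *for each unlisted $y$ with a name other than $\nu$.*

*Proof.* Include each edge of $\Gamma$ independently with probability $p_0$. Fix a request and a vertex $y$ with a name other than $\nu$.

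The $M$ variables $\widetilde w(s)$ are independent and identically distributed. They lie in $[0,M^{1-\theta}]$ and have mean at most one. The same holds for the variables $\widetilde w(s)\Gamma((\nu,s),y)$. By Bernstein's inequality, each of the two averages differs from its mean by more than $\eta^8$ with probability at most $2\exp(-\eta^{16}M^\theta/3)$.

By (8), $M^\theta\ge\eta^{-50}$. The number of choices of the name, the request and $y$ is at most $m^2(1+m/\eta)^{\eta^{-3}}\le\exp(\eta^{-4})$. We can therefore fix a $\Gamma$ for which all these averages are within $\eta^8$ of their means.

It remains to compute the means. Let $P$ be the original law of the listed adjacency bits. Let $Q$ make them independent with means $b_\ell$, so that $w=dQ/dP$. Put $\zeta_0=Q(w>M^{1-\theta})$. Then $\mathbb E\,\widetilde w=1-\zeta_0$. The mean of $\widetilde w\,\Gamma(\cdot,y)$ is at least $b_\ell-\zeta_0$ if $y=y_\ell$, and it equals $p_0(1-\zeta_0)$ if $y$ is unlisted.

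To bound $\zeta_0$, let $\sigma=\theta/(4\lambda)$, so that $(1+\sigma)\exp(\sigma\lambda)\le1+\theta$. For $0\le x\le \exp(\lambda)$,
$$
x^{1+\sigma}-1-(1+\sigma)(x-1)\le\sigma(1+\theta)(x\ln x-x+1).
$$
Indeed, both sides and their first derivatives vanish at $x=1$, and their second derivatives satisfy the same inequality. Each factor of $w$ lies in this range and has $P$-mean one. Applying the inequality to each factor and using (3) gives
$$
\mathbb E_Qw^\sigma=\mathbb E_Pw^{1+\sigma}\le M^{\sigma(1+\theta)(1-2\theta)}.
$$
Markov's inequality now yields $\zeta_0\le M^{-2\sigma\theta^2}\le\exp(-\theta^3h/(4T))$.

The probabilities in claims 2 and 3 are ratios of the two averages. Claims 1 and 2 follow with $\zeta=\zeta_0+2\eta^8$. The error in claim 3 is at most $2\eta^8/(1-\zeta)\le\eta^7$. ∎

## Appendix B: Proof of Theorem 1

**Point (a):** The response to the empty request is uniform. By Lemma 6(3), a vertex of $\Gamma$ is adjacent to at most $(p_0+\eta^7)M$ vertices of each other name. By (2), an agent has at most $(p_0+\eta^7)m+2$ neighbors. Since $p-p_0\ge2\eta^2$, this is at most $pm-1$ for large $h$.

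**Point (b):** The lists formed by Algorithm 1 are valid requests. Their names are distinct because clashing edges are excluded, and (3) holds because overloaded slots list nothing. The output is class-balanced by construction. We bound each way in which an edge can be lost.

*Overload.* Fix a slot $(i,t)$ and condition on $\nu_i$. The events that this slot owns $ij$ are independent over the neighbors $j$. Ownership with source $(j,t')$ requires $1\le|t'-t|\le B$ and $t'-t\le\tau_i-\tau_j$. At most $(2B+2)F(\tau_i-\tau_j)$ values of $t'$ qualify, and each pair $(t,t')$ has probability at most $1/|\Pi|$.

We have $|\Pi|\ge2BT(1-\theta)$. By (5) and (8), the expected cost owned by the slot is at most
$$
\frac{(1+\theta)(1-10\theta)}{(1-\theta)(1-2\theta)}\ln M\le(1-4\theta)\ln M. \tag{9}
$$
Each cost lies in $[0,\lambda]$. By the Chernoff bound, the slot is overloaded with probability at most $\exp(-\theta^2\ln M/(3\lambda))$. This remains negligible after a union bound over the $2T$ slots of the endpoints of an edge.

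*Clashes.* By (9), the expected number of active edges owned by the slots of $i$ is at most $T\ln M/(2\eta^2)\le\eta^{-3}$. Ownership of $il$ depends only on $\nu_i$ and $\nu_l$. For $j\notin\{i,l\}$, the event $\nu_j=\nu_l$ has conditional probability $1/N$. Hence a given edge clashes with probability at most $(1+2\eta^{-3})/N\le3\eta$.

*Responses.* Condition on names for which $e$ does not clash and its owner is not overloaded. Condition also on all responses that precede the owner. If $e$ is active, Lemma 6(2) shows that (2) holds for the labels of its endpoints with probability at least $b_e-\zeta$. If $e$ is inactive, the vertex of $\Gamma$ chosen by its source is unlisted, because $e$ does not clash. Lemma 6(3) then gives probability at least $p_0-\eta^7=b_e-\eta^7$.

*Distribution of the labels.* Let
$$
\omega=\Big[(1+\eta^6)^{\eta^{-3}}\big/(1-\zeta)\Big]^T,
$$
so that $\omega-1$ is negligible. Take a label $x=(\nu,x_1,\dots,x_T)$ and points $i_1,\dots,i_r$ at pairwise distance at least three. We claim that
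$$
\Pr[\text{all } r\text{ points receive the label }x]\le(\omega/|\mathcal X|)^r. \tag{10}
$$

These points all have the name $\nu$ with probability $N^{-r}$. Condition on any choice of all names with this property, and call the $rT$ slots of these points *marked*.

Consider an edge $e=ij$ listed by a marked slot $(i,t)$, with source $(j,t')$. Give it the factor $1+\eta^6$ until the source is processed. Afterwards, give it the factor
$$
w_{b_e}\big(\Gamma((\nu,x_t),(\nu_j,s_{j,t'}))\big).
$$
Until a marked slot $(i,t)$ is processed, let $Z_{i,t}$ be the product of the factors of its listed edges, divided by $(1-\zeta)M$. Afterwards, let $Z_{i,t}=\mathbb 1\{s_{i,t}=x_t\}$. Let $Z$ be the product of all $Z_{i,t}$.

The chosen points are nonadjacent and have no common neighbor. Hence processing a slot either leaves $Z$ unchanged or has exactly one of two effects.

- *It replaces one $Z_{i,t}$ by its indicator.* All sources of that slot have been processed, so the old value is $w(x_t)/((1-\zeta)M)$. By Lemma 6(1), this is at least the conditional mean of the indicator.
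- *It reveals one edge factor.* The edge does not clash, so $(\nu,x_t)$ is unlisted in the request of its source. By Lemma 6(3), the new factor has conditional mean at most $1+\eta^7/p_0\le1+\eta^6$.

Thus $Z$ is a nonnegative supermartingale. It starts at no more than $(\omega/M^T)^r$ and ends at the indicator of the event in (10). This proves the claim.

*Displacement.* Fix a class of size $n'$, and let $L_x$ count its points with label $x$. Put $r=\lceil\eta^{-2}\rceil$. At most $2\Delta^2$ points lie within distance two of any point. The points counted by $L_x$ therefore contain at least $(L_x-2r\Delta^2)_+^r$ ordered $r$-tuples at pairwise distance at least three. By (10) and Markov's inequality,
$$
\Pr\Big[L_x>2r\Delta^2+(1+\eta)\,\omega\,\frac{n'}{|\mathcal X|}\Big]\le(1+\eta)^{-r}\le\exp\Big(-\frac1{2\eta}\Big)\le m^{-5}.
$$
By (B2) and (8), $2r\Delta^2\le\eta n'/|\mathcal X|$. So, except with probability $m^{-4}$, every $L_x$ is at most $(1+\xi)n'/|\mathcal X|$, where $\xi$ is negligible.

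The agents of each label offer at least $(1-\eta)n'/|\mathcal X|$ places, and Step 4 selects uniformly. Each given point is therefore displaced with probability at most $m^{-4}+\xi+\eta$.

An edge is kept if its labels satisfy (2) and neither endpoint is displaced. Combining the bounds above with (4), this happens with probability at least $\beta_e$ minus a negligible quantity. Decreasing $c$ and increasing $h_0$ gives the stated form. ∎

## Appendix C: Proof of Theorem 2

Let $m\mid L$. A uniform word in $[m]^L$ uses all letters equally often with probability at least $(L+1)^{-m}$, since this is the most likely of at most $(L+1)^m$ types. Call such a word balanced.

**Point (a):** Fix a network, a nonempty vertex set $S$ of $\mathcal F$, and a class-balanced assignment of the fibers over $S$. For $e\subseteq S$, list the edges of its matching in random order. The agents of their left ends and of their right ends form two independent uniform balanced words.

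For two unconditioned uniform words, the number of kept pairs is binomial with success probability at most $p$. The Chernoff bound therefore gives
$$
\Pr[\text{at least }\beta_en_0\text{ edges of the matching are kept}]\le(n_0+1)^{2m}\exp(-n_0I_p(\beta_e)).
$$
The matchings are independent. There are at most $m^{n_0|S|}$ assignments of these fibers and at most $2^{m^2}$ networks. The number of possible vectors $\boldsymbol\beta$ is polynomial in $n_0$. Hence the constraint for $S$ is violated with probability at most $n_0^{O(1)}\exp(-\varepsilon n_0)$. A union bound over $S$ completes the proof.

**Point (b):** Generate the configuration model by ordering the $\Delta n$ half-edges at random and pairing consecutive ones. For a fixed balanced assignment, their agents form a uniform balanced word. For a fixed network, a fraction at least $\beta$ is thus kept with probability at most
$$
(\Delta n+1)^m\exp\big(-\tfrac{\Delta n}2I_p(\beta)\big).
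$$
Take a union bound over the at most $m^n$ assignments, the networks and the values of $\beta$. The failure probability is at most $n^{O(1)}\exp(-\varepsilon n)$. For fixed $\Delta$, the configuration is simple with probability bounded away from zero, and it is then uniform [21]. ∎

## Appendix D: Proof of Theorem 4

**Point (a):** Let $\beta_0\in(p,1)$ attain the maximum defining $\kappa(p)$. Put $\Delta=\lfloor2\ln m/I_p(\beta_0)\rfloor+1$, so that $\frac\Delta2I_p(\beta_0)>\ln m$. By Theorem 2(b), there are arbitrarily large $\Delta$-regular graphs on which every admissible design loses at least a fraction $1-\beta_0$ of the edges.

Let $\mathbf D$ be the adjacency matrix divided by $\Delta$. Each lost edge contributes $2/\Delta^2$ to the squared Frobenius error. Hence
$$
\frac1n\|\mathbf D-\widetilde{\mathbf D}\|_F^2\ge\frac{1-\beta_0}{\Delta}\ge\frac{(1-\beta_0)I_p(\beta_0)}{2\ln m+I_p(\beta_0)}.
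$$
Since $I_p(\beta_0)\le\ln(1/p)$, the claim follows.

**Point (b):** Choose $\beta_{ij}\ge p$ such that
$$
I_p(\beta_{ij})=\min\{2(1-\varepsilon)D_{ij}\ln m,\ \ln(1/p)\}.
$$
By Assumption A, $\sum_{ij\subseteq S}2D_{ij}\le\mathbf 1_S^T\mathbf D\mathbf 1_S\le|S|$, so Theorem 1 applies. Either $\beta_{ij}=1$ or the first term attains the minimum. In both cases,
$$
D_{ij}(1-\beta_{ij})\le\frac{\kappa(p)}{(1-\varepsilon)\ln m}.
$$
The expected squared Frobenius error is at most $\sum_{i\ne j}D_{ij}^2\big(1-\beta_{ij}+\exp(-ch)\big)$. The bounds $\sum_{i,j}D_{ij}\le n$ and $\sum_{i,j}D_{ij}^2\le n$ finish the proof.

**Point (c):** Let $g=\ln m/\ln(1/p)$. If $g$ is below a sufficiently large absolute constant, take a path as the network and $\widetilde{\mathbf D}=0$. Otherwise $m\ge2^g$ is large. Put $d=\lfloor g/2700\rfloor$ and $r=9d$. We first sparsify the data graph, and then keep all of its remaining edges.

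*Sparsification.* We use the theorem of Kyng, Luh and Song [19]. Let $\xi_e$ be independent scalar random variables with finite support, and let $\mathbf u_e$ be vectors. Then some outcome satisfies
$$
\Big\|\sum_e(\xi_e-\mathbb E\xi_e)\mathbf u_e\mathbf u_e^T\Big\|_2\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(\mathbf u_e\mathbf u_e^T)^2\Big\|_2^{1/2}. \tag{11}
$$

Taking a Perron vector on each component gives $\boldsymbol\psi>0$ with $\mathbf D\boldsymbol\psi\le\boldsymbol\psi$. Orient each edge $e$ as $i\to j$ with $\psi_i\le\psi_j$. Set
$$
\ell_e=D_{ij}\frac{\psi_j}{\psi_i},\qquad \ell_e'=D_{ij}\frac{\psi_i}{\psi_j},\qquad \mathbf u_e=\big(\sqrt{\ell_e}\,\mathbf e_i,\ \sqrt{\ell_e'}\,\mathbf e_j\big)\in\mathbb R^{2n}.
$$
The two diagonal blocks of $\sum_e\mathbf u_e\mathbf u_e^T$ are diagonal matrices with entries at most one. The sum is positive semidefinite, so its norm is at most two. Its upper right block has the entry $D_{ij}$ for each arc $i\to j$.

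Let $\pi_e=\min(1,d\ell_e)$. Let $\xi_e$ equal $1/\pi_e$ with probability $\pi_e$, and zero otherwise. Since $\ell'_e\le\ell_e$, we have $\operatorname{Var}(\xi_e)\|\mathbf u_e\|^2\le2/d$. The right side of (11) is therefore at most $8/\sqrt d$.

For the outcome given by (11), put $\widetilde D_{ij}=\widetilde D_{ji}=\xi_eD_{ij}$ and leave the diagonal unchanged. The upper right block gives $\|\mathbf D-\widetilde{\mathbf D}\|_2\le16/\sqrt d$. The upper left block shows that the sum of $\xi_e\ell_e$ over the arcs leaving any point is at most nine. Each surviving arc has $\xi_e\ell_e\ge1/d$, so the surviving graph has out-degree at most $r$.

*The network.* Choose a prime $q\in[16/p,32/p]$. The labels are now
$$
(\mathbf y,b,\mathbf z)\in\mathcal Y=\mathbb F_q^{2r}\times\mathbb F_q\times\mathbb F_q^{2r}.
$$
Since $q\le p^{-6}$, we have $r/p^2\le|\mathcal Y|\le p^{-30r}\le m^{1/10}$.

Give each label to $\lfloor(1-p/4)m/|\mathcal Y|\rfloor$ agents. Link two labeled agents if $\langle\mathbf z,\mathbf y'\rangle=b'$ or $\langle\mathbf z',\mathbf y\rangle=b$. Link the unlabeled agents, of which there are between $pm/4$ and $pm/3$, to everyone. This network is connected, and its density is at most $2/q+2p/3+1/m\le p$.

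*The assignment.* Set aside the points of in-degree above $n/\sqrt m$ in the surviving graph. There are at most $r\sqrt m\le pn/16$ of them. Give each other point an independent uniform pair $(\mathbf y_i,b_i)$.

Call such a point $i$ *good* if the vectors $\mathbf y_j$ of its remaining out-neighbors are linearly independent. This fails with probability at most $q^{-r}\le p/16$. A good point chooses $\mathbf z_i$ uniformly subject to $\langle\mathbf z_i,\mathbf y_j\rangle=b_j$ for those out-neighbors. The $b_j$ are independent and uniform, so the label of $i$ is uniform given that $i$ is good.

The number $L_x$ of good points with label $x$ thus has mean at least $(1-p/8)n/|\mathcal Y|$. The indicators of two points are independent unless their closed out-neighborhoods among the remaining points meet. For a given point, this happens for at most $(r+1)(n/\sqrt m+1)\le4rn/\sqrt m$ points. Hence $\operatorname{Var}L_x\le4rn^2/(|\mathcal Y|\sqrt m)$. By Chebyshev's inequality and a union bound,
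$$
\Pr\Big[\text{some }L_x<(1-p/4)\frac n{|\mathcal Y|}\Big]\le\frac{256\,r\,|\mathcal Y|^2}{p^2\sqrt m}\le256\,m^{-1/5}<1 .
$$

For some outcome, we can therefore fill every labeled agent with exactly $n/m$ good points that carry its label. All other points fill the unlabeled agents. A surviving arc $i\to j$ between labeled agents is kept by the choice of $\mathbf z_i$. Every other surviving arc has an endpoint on an agent linked to everyone. Thus $\widetilde{\mathbf D}$ is compatible, and (6) follows from $16/\sqrt d=O(1/\sqrt g)$. ∎
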